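# Divergence, Universality and Undecidability of Projection Algorithms for the Non-Convex Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the split feasibility problem with closed semialgebraic sets $C$ and $Q$, bounded iterates $x^k$ of the CQ algorithm with short steps are known to converge. We ask whether the accompanying projections $y^k$ onto $Q$ converge, and whether one can tell if the limit will be a solution. Let the matrix be the identity and let the stepsizes lie in a fixed interval $[\alpha_0,1]$ with $\alpha_0>0$. If $x^k$ converges and the projections onto $Q$ are unique, then $y^k$ converges in the plane, but it can diverge in $R^3$. In higher dimensions, for a suitable compact convex $C$, the sequence $y^k$ reproduces the orbits of any prescribed Lipschitz semialgebraic self-map of a compact set, while $x^k$ converges linearly. For one instance, with $C$ compact and convex and $Q$ the union of two affine subspaces and a point, it is undecidable from which rational starting points the exact iteration converges to a solution. Boundedness of the iterates is also undecidable (for an unbounded convex $C$), and so is convergence to a solution from all but finitely many starting points (with a non-convex $C$ as input). With another matrix and a non-convex $C$, convergence to a solution is undecidable for the method of Yang, Qu and Qiu with two line searches as well.

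**Key words:** *non-convex split feasibility problem, CQ algorithm, semialgebraic set, dual sequence, undecidability*

**Mathematics Subject Classification:** *90C26, 90C30, 14P10, 03D35*

## 1 Introduction

Given nonempty closed sets $C\subseteq R^n$, $Q\subseteq R^m$ and a real $m\times n$ matrix $A$, the split feasibility problem (SFP) asks for a point $x$ with
$$x\in C,\qquad Ax\in Q. \tag{1.1}$$
The problem goes back to Censor and Elfving [9]. Its standard solver is the CQ algorithm of Byrne [7]:
$$y^{k+1}\in P_Q(Ax^k),\qquad x^{k+1}\in P_C\big(x^k-\alpha_kA^T(Ax^k-y^{k+1})\big). \tag{1.2}$$
For convex sets and a constant stepsize in $(0,2/\|A\|^2)$, it converges to a solution whenever one exists.

Applications such as outlier detection and matrix factorization lead to non-convex sets, often finite unions of affine subspaces. Chen, Pong, Tan and Zeng [10] proved convergence of $\{x^k\}$ under a condition that ensures boundedness, the Kurdyka-Łojasiewicz (KL) property, and a smoothness condition at an accumulation point. For semialgebraic sets, Gibali, Sabach and Voldman [12] needed only boundedness and a short constant step. Yang, Qu and Qiu [20] replaced that step by an Armijo-type search which does not use $\|A\|$.

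These theorems leave three matters open. First, they do not give convergence of $\{y^k\}$. For this reason [20] introduces a second algorithm, with a line search in $y$, but neither [12] nor [20] decides whether $\{y^k\}$ can really diverge. Ties make divergence trivial, as $C=\{0\}$, $Q=\{-1,1\}$ shows, so the question concerns iterations whose projections onto $Q$ are unique. Second, boundedness has to be assumed. Third, the limit is only known to be critical, whereas one wants a solution of (1.1). Since the first-order properties of semialgebraic sets can be tested by an algorithm, one might hope to settle all three matters by checkable conditions on the data.

In this paper we answer the first question and show that this hope fails. All sets below are semialgebraic. In (a)–(c) we take $A=I$ and allow arbitrary stepsizes in a fixed interval $[\alpha_0,1]$, which covers the search rule of [20].

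(a) In $R^2$, convergence of $\{x^k\}$ and uniqueness of the projections onto $Q$ imply convergence of $\{y^k\}$. This fails in $R^3$ with $Q$ a pair of lines. In $R^4$ it fails with $C$ a convex body, from every starting point but one (Theorems 3.1, 3.2 and 3.4).

(b) For a suitable compact convex $C$, the sequence $\{y^k\}$ follows any prescribed Lipschitz semialgebraic dynamical system on a compact set, while $\|x^k\|\le3^{-k}$ (Theorem 3.6).

(c) For one fixed problem, with $C$ convex and $Q$ the union of two affine subspaces and a point, it is undecidable whether a given rational starting point leads to a solution. No computable function bounds the time needed to approach it (Theorem 4.1 and Corollary 4.2). Boundedness is undecidable for an unbounded convex $C$. Convergence to a solution from all but finitely many starting points is undecidable when a non-convex $C$ is the input (Theorems 4.3 and 4.4).

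(d) The second algorithm of [20] restores convergence of $\{y^k\}$, but whether it finds a solution is still undecidable, for a suitable $A$ and a non-convex $C$ (Theorem 4.5).

The examples are degenerate by design and the iterations are exact. The results therefore limit what can be proved for the whole semialgebraic class. They say nothing against good behavior on generic data.

Several earlier works are related. Powell [18] found cycles for coordinate minimization with three blocks. Bauschke and Noll [1] constructed divergent alternating projections, and Bolte and Pauwels [5] gave many counterexamples in smooth convex optimization; those constructions are not semialgebraic. Zhu and Li [21] proved convergence of both sequences of alternating projections under additional assumptions. KL theorems for the difference-of-convex algorithm, of which (1.2) with convex $C$ is an instance, are given in [15, 16]. Du et al. [11] showed that gradient descent can need exponential time to pass saddle points.

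The coding of Turing machines by piecewise affine maps is due to Moore [17] and Koiran, Cosnard and Garzon [14]. The use of Hooper's theorem [13] for global convergence questions follows Blondel et al. [2]. Simulation of Turing machines by smooth gradient fields, which are not semialgebraic, appears in [8]. The new step here is to realize such maps inside a descent method with semialgebraic data. Two affine subspaces act as a clock, and each tick moves a stored vector between blocks of rapidly shrinking coordinates.

Section 2 recalls the algorithms and the tools we need. Section 3 studies the sequence $\{y^k\}$, and Section 4 proves the undecidability results.

## 2 The Problem and Some Preliminaries

We write $P_D(x)$ for the set of points of $D$ nearest to $x$, and $\delta_D$ for the indicator function of $D$. Problem (1.1) is treated by minimizing
$$\psi(x,y)=\delta_C(x)+\delta_Q(y)+\tfrac12\|Ax-y\|^2 .$$
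The following are Algorithms 3.1 and 3.2 of [20]. The second is a line-search form of the method in [6]. Both use constants $l\in(0,1)$ and $\mu\in(0,\frac12)$. If $Ax^k=y^k$ occurs, we continue the sequences as constants.

**Algorithm 2.1.** Start from $x^0\in C$ and iterate (1.2), where $\alpha_k$ is the first of $1,l,l^2,\dots$ for which
$$\alpha_k\|A^TA(x^{k+1}-x^k)\|\le\mu\|x^{k+1}-x^k\|. \tag{2.1}$$

**Algorithm 2.2.** Start from $x^0\in C$, $y^0\in Q$ and iterate
$$x^{k+1}\in P_C\big(x^k-\alpha_kA^T(Ax^k-y^k)\big),\qquad y^{k+1}\in P_Q\big(y^k-\beta_k(y^k-Ax^{k+1})\big).$$
Here $\alpha_k$ is chosen by (2.1), and $\beta_k$ is the first of $1,l,l^2,\dots$ with $\beta_k\|y^{k+1}-y^k\|\le\mu\|y^{k+1}-y^k\|$.

**Theorem 2.1** ([20]). *The stepsizes satisfy $\min\{1,\mu l/\|A^TA\|\}\le\alpha_k\le1$. Suppose that $C$, $Q$ are semialgebraic and the iterates are bounded. For Algorithm 2.1, $\{x^k\}$ converges and every cluster point of $\{(x^k,y^k)\}$ is critical for $\psi$. For Algorithm 2.2, $\{(x^k,y^k)\}$ converges to a critical point of $\psi$.*

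Throughout the paper we fix a rational $\alpha_0\in(0,1]$ and put $\kappa=1/\alpha_0$.

**Definition 2.2.** A *run* for $(C,Q)$ is a sequence with $x^0\in C$ and
$$y^{k+1}\in P_Q(x^k),\qquad x^{k+1}\in P_C(z^k),\qquad z^k=(1-\alpha_k)x^k+\alpha_ky^{k+1},$$
where the $\alpha_k\in[\alpha_0,1]$ are arbitrary.

If $A=I$ and $\alpha_0\le\mu l$, then Algorithm 2.1 generates a run. So does the method of alternating projections, for which $\alpha_k=1$.

**Remark 2.3.** We use the following standard facts.

(1) In a run, $x^{k+1}$ minimizes $\|x-y^{k+1}\|^2+(1/\alpha_k-1)\|x-x^k\|^2$ over $C$. Hence
$$\operatorname{dist}(x^{k+1},Q)\le\|x^{k+1}-y^{k+1}\|\le\operatorname{dist}(x^k,Q).$$

(2) Suppose $x^+\in S$ and $\langle z-x^+,x'-x^+\rangle\le0$ for all $x'\in S$. Then $P_D(z)=\{x^+\}$ for every closed $D$ with $x^+\in D\subseteq\operatorname{cl}\operatorname{conv}S$.

(3) If $p\in P_Q(x)$, then $P_Q((1-t)x+tp)=\{p\}$ for $0<t\le1$.

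(4) Closures, convex hulls and distance functions of semialgebraic sets are semialgebraic, and for sets defined over $\mathbb Q$ their descriptions can be computed. A semialgebraic subset of $R$ is a finite union of points and intervals. Near the origin, the boundary of a planar semialgebraic set, with the origin removed, consists of finitely many $C^1$ arcs tending to the origin. Along each arc the secant and the tangent have the same limiting direction. See [3].

A *configuration* of a Turing machine consists of a state and a two-sided infinite tape with a scanned cell. It is *halted* if no instruction applies. The machine is *immortal* if it runs forever from some configuration, with arbitrary tape contents.

**Theorem 2.4.** (i) ([19]) *There is a Turing machine for which halting on a given finite input is undecidable.*

(ii) ([13]) *It is undecidable whether a given Turing machine is immortal.*

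We need the usual coding [14, 17] in the following form. We write $\theta_1$ for the first coordinate of $\theta$.

**Lemma 2.5.** *From a Turing machine with at least one instruction one can compute a compact subset $K$ of the unit sphere $\mathbb S^4\subset R^5$, a map $T:K\to\mathbb S^4$, a Lipschitz constant of $T$, and a rational $c>0$. The set and the map are semialgebraic over $\mathbb Q$, and the following hold.*

(i) *Every configuration has a code $\theta\in K$, which is rational and computable when only finitely many cells are not blank. If the configuration is halted, then $\theta_1\ge2c$. Otherwise $\theta_1=0$ and $T\theta$ is the code of the next configuration.*

(ii) *For $\theta\in K$ we have $\theta_1\ge0$ and $(T\theta)_1\ge0$. If $(T\theta)_1<2c$, then $T\theta\in K$.*

(iii) *If some $\theta\in K$ satisfies $(T^k\theta)_1<2c$ for all $k\ge1$, then the machine is immortal.*

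*Proof.* Let the symbols be $0,\dots,g-1$ and the states $1,\dots,q_0$. Put
$$B=2g+1,\qquad \pi_a(u)=\frac{u+2a+1}{B},\qquad W=\{1,\dots,q_0\}\times[0,1]^2 .$$
The rectangles $\{q\}\times\pi_a[0,1]\times\pi_b[0,1]$ are pairwise disjoint. Call such a rectangle *active* if there is an instruction for $(q,a)$, and let $D$ be the union of all the rectangles.

Define $F:D\to W$ to be the identity on inactive rectangles. If the instruction for $(q,a)$ writes $a'$ and enters the state $q'$, put
$$F(q,\pi_au,\pi_bv)=\begin{cases}(q',\,u,\,\pi_{a'}\pi_bv)&\text{for a move to the right},\\ (q',\,\pi_b\pi_{a'}u,\,v)&\text{for a move to the left}.\end{cases}$$
This map is affine on each rectangle, hence Lipschitz.

Represent a sequence $(a_i)_{i\ge0}$ by $\sum_i(2a_i+1)B^{-i-1}$, which lies in $J=[\frac1{2g},1-\frac1{2g}]$. Represent a configuration by its state, its right half-tape including the scanned cell, and its left half-tape. Then $F$ performs one step of the machine.

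Let $\gamma(\xi)$ be the distance from $\xi$ to the union of the sets $\{q\}\times\pi_aJ\times\pi_bJ$ that lie in active rectangles. It vanishes at configurations that are not halted. If $\xi\in W$ and $\gamma(\xi)<1/(2gB)$, then $\xi$ lies in an active rectangle. The map
$$\iota(\xi)=\frac{(2\gamma(\xi),\ 2\xi,\ \gamma(\xi)^2+\|\xi\|^2-1)}{\gamma(\xi)^2+\|\xi\|^2+1}$$
is a bi-Lipschitz embedding of $W$ in $\mathbb S^4$. Since $W$ is bounded, we can choose $c$ so that $\gamma(\xi)\ge1/(2gB)$ implies $\iota(\xi)_1\ge2c$. Then $K=\iota(D)$ and $T=\iota F\iota^{-1}$ satisfy (i) and (ii).

For (iii), decode any $u\in[0,1]$ as follows. If $u=\pi_au'$ with $u'\in[0,1]$, output $a$ and continue with $u'$. Otherwise output zeros forever. This assigns a configuration to each point of $W$, and on active rectangles it turns $F$ into one step of the machine. The orbit in (iii) stays in active rectangles for $k\ge1$, so it decodes to an infinite computation. □

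## 3 The Projections onto Q and Convergence Analysis

We begin with the positive result.

**Theorem 3.1.** *Let $C,Q\subseteq R^2$ be closed semialgebraic sets. Suppose that in a run $\{x^k\}$ converges and $P_Q(x^k)$ is a singleton for all large $k$. Then $\{y^k\}$ converges.*

*Proof.* Assume that $x^k\to0$ and that the bounded sequence $\{y^k\}$ has at least two cluster points. They lie in $P_Q(0)$, so after scaling $\operatorname{dist}(0,Q)=1$. All statements below concern large $k$.

By Remark 2.3(1), $\operatorname{dist}(x^k,Q)$ decreases to $1$. If it reached $1$, then $y^{k+1}\in P_Q(x^{k+1})$ from then on, and uniqueness would make $y^k$ eventually constant. So $\operatorname{dist}(x^k,Q)>1$. In particular $x^k\ne0$ and
$$2\langle x^k,\bar y\rangle<\|x^k\|^2\qquad\text{for all }\bar y\in P_Q(0). \tag{3.1}$$
For the same $\bar y$, the inequality $\|x^k-y^{k+1}\|\le\|x^k-\bar y\|$ gives
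$$0\le\|y^{k+1}\|^2-1\le2\langle x^k,y^{k+1}-\bar y\rangle. \tag{3.2}$$

*Step 1: there are exactly two cluster points.* Since $z^{k-1}-x^k=\alpha_{k-1}y^k+o(1)\neq0$, the point $x^k$ lies on one of the boundary arcs of $C$, and $z^{k-1}-x^k$ is normal to that arc. Let $v^k$ be the limiting unit direction of the arc. The $v^k$ take finitely many values, and
$$x^k/\|x^k\|-v^k\to0,\qquad\langle v^k,y^k\rangle\to0.$$
Apply (3.1) with a cluster point $\bar y$ nearest to $y^{k+1}$, and (3.2) with one nearest to $y^k$. Together they give $\langle v^k,y^{k+1}\rangle\to0$. Thus $y^{k+1}$ is asymptotically orthogonal to both $v^k$ and $v^{k+1}$, and so $v^{k+1}=\pm v^k$. After a rotation, $v^k=\pm e_1$ and the cluster points are $\pm e_2$. Write $y^k=\sigma_ke_2+\delta^k$ with $\sigma_k=\pm1$ and $\delta^k\to0$.

*Step 2: $v^k$ is eventually constant.* Put $\sigma=\sigma_{k+1}$ and $\delta=\delta^{k+1}$. By (3.2),
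$$0\le2\sigma\delta_2+\|\delta\|^2\le2\langle x^k,\delta\rangle .$$
Hence $|\delta_2|\le o(1)\|\delta\|$ and $\langle x^k,\delta\rangle\ge0$. So $\delta$ is zero or has direction $v^k+o(1)$. The same is then true of
$$z^k-\alpha_k\sigma e_2=(1-\alpha_k)x^k+\alpha_k\delta .$$
Since $0\in C$, we have $2\langle z^k,x^{k+1}\rangle\ge\|x^{k+1}\|^2$. With (3.1) this gives $\langle z^k-\alpha_k\sigma e_2,x^{k+1}\rangle>0$. Therefore $v^{k+1}=v^k$, and we may assume $v^k=e_1$.

*Step 3: the sign cannot keep changing.* Let $t_+(s)$ and $t_-(s)$ be the largest and the smallest $t$ with $(s,t)\in C$ and $|t|\le\alpha_0/2$. These semialgebraic functions are defined at $s=x_1^k$, hence for all small $s>0$. Since $\sigma_kz^{k-1}_2>\alpha_0/2$ and $x^k$ is nearest to $z^{k-1}$, we have $x_2^k=t_{\sigma_k}(x_1^k)$.

Put $Q_\pm=\{y\in Q:\pm y_2\ge\frac12\}$ and
$$\varphi(x)=\min_{y\in Q_-}\big(\|y\|^2-2\langle x,y\rangle\big)-\min_{y\in Q_+}\big(\|y\|^2-2\langle x,y\rangle\big).$$
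This function is increasing in $x_2$, and uniqueness of the projection gives $\sigma_{k+1}\varphi(x^k)>0$. A change of $\sigma_k$ from $1$ to $-1$ therefore means $\varphi(s,t_+(s))<0$ at $s=x_1^k$. The opposite change means $\varphi(s,t_-(s))>0$. Both occur for arbitrarily small $s>0$, so by semialgebraicity both hold for all small $s>0$. This contradicts $t_-\le t_+$. □

The dimension in Theorem 3.1 cannot be raised.

**Theorem 3.2.** *Let $Q=\{(t,\sigma t,\sigma):t\in R,\ \sigma=\pm1\}$. There is a compact semialgebraic curve $C\subset R^3$ such that, in every run with $x^0\ne0$, the projections onto $Q$ are unique, $x^k\to0$ linearly, and $\{y^k\}$ diverges.*

*Proof.* Choose $\beta$ with $\frac12<\beta<\frac1{2-\alpha_0}$. For a small $\varepsilon>0$, let $C$ consist of the points
$$c_\sigma(s)=(s,\sigma s^2,-\sigma\beta s^3),\qquad0\le s\le\varepsilon,\quad\sigma=\pm1.$$
The point of the line with sign $\sigma$ nearest to $x$ has $t=(x_1+\sigma x_2)/2$. Its squared distance from $x$ is
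$$\|x\|^2+1-\tfrac12(x_1^2+x_2^2)-\sigma(2x_3+x_1x_2).$$
Let $x^k=c_{-\sigma}(r)$ with $r>0$. Then $2x^k_3+x^k_1x^k_2=\sigma(2\beta-1)r^3$, so $y^{k+1}$ is unique and lies on the line with sign $\sigma$. With $\alpha=\alpha_k$ and $\lambda=1-\alpha/2$, we get
$$z=z^k=(\lambda r,\ \sigma\alpha r/2,\ \sigma\alpha)+O(r^2).$$
For $\tau=\pm1$,
$$\|z-c_\tau(s)\|^2-\|z\|^2=s^2-2z_1s+s^4+\beta^2s^6-2\tau s^2(z_2-\beta z_3s).$$
The right side equals $s^2-2z_1s+O(rs^2+s^3)$. Comparison with $s=0$ shows that a minimizer has $s=O(r)$. Comparison with $s=z_1$ then gives $s=\lambda r+O(r^{3/2})$. For such $s$,
$$\sigma(z_2-\beta z_3s)=\alpha r(\tfrac12-\beta\lambda)+O(r^{3/2})>0,$$
uniformly in $\alpha\in[\alpha_0,1]$ when $\varepsilon$ is small. Hence $x^{k+1}=c_\sigma(s)$ with $0<s\le(1-\alpha_0/4)r$. The sign changes at every step, so the last coordinate of $y^k$ alternates between $1$ and $-1$. □

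We now make $C$ convex and add coordinates that store information. Let $H$ be a Euclidean space, and write points of $R^5\times H$ as $x=(x_1,\dots,x_5;x_H)$. Let $N\ge4$ be an integer and $\chi(s)$ a polynomial divisible by $s^2$. The fifth coordinate and $\chi$ will be needed only in Section 4. Given nonempty compact sets $U_1,U_{-1}$ in the ball of radius $2$ of $H$, put
$$X_\sigma(s,u)=\big(s,\,-\kappa s^2,\,\sigma s^2,\,-\sigma s^3,\,\chi(s);\ s^Nu\big),$$
$$S=\{X_\sigma(s,u):\ 0\le s\le\varepsilon,\ \sigma=\pm1,\ u\in U_\sigma\}. \tag{3.3}$$
We also use the two lines
$$\Lambda_\sigma=\{(t,1,\sigma t,\sigma,0):t\in R\}\subset R^5 .$$
For $x\in R^5$, the nearest point of $\Lambda_\sigma$ has $t=(x_1+\sigma x_3)/2$, and
$$\operatorname{dist}^2(x,\Lambda_\sigma)=\|x\|^2+2-2x_2-\tfrac12(x_1^2+x_3^2)-\sigma(2x_4+x_1x_3). \tag{3.4}$$
At $X_\sigma(r,u)$ we have $2x_4+x_1x_3=-\sigma r^3$. So for $r>0$ the nearer line is $\Lambda_{-\sigma}$.

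Whenever $S$ is used, the constants in $O(\cdot)$ depend only on $\kappa$, $N$ and $\chi$, and they can be written down explicitly. The number $\varepsilon\in(0,1)$ is rational and small in terms of these constants.

**Lemma 3.3.** *Let $x\in\operatorname{conv}S$, $x\ne0$, $r=x_1$, $\sigma=\pm1$ and $\alpha\in[\alpha_0,1]$. Put*
$$y=(t,1,\sigma t,\sigma,0;\eta),\qquad t=\tfrac12(x_1+\sigma x_3),\qquad z=(1-\alpha)x+\alpha y,$$
*where $\|\eta\|\le1$. Suppose that $u^+\in U_\sigma$ satisfies*
$$\langle z_H-\tau u^+,u-u^+\rangle\le0\qquad\text{for all }u\in U_\sigma,\quad 0\le\tau\le(r/3)^N. \tag{3.5}$$
*Then there is $\rho\in(0,r/3)$ such that $x^+=X_\sigma(\rho,u^+)$ and $\nu=z-x^+$ satisfy*
$$\langle\nu,x'-x^+\rangle\le0\quad\text{for all }x'\in S,\qquad\nu=\alpha(0,1,0,\sigma,0;\eta)+O(\varepsilon). \tag{3.6}$$

*Proof.* All coordinates of $X_{\pm1}(s,u)$ except the first are $O(\varepsilon s)$. Taking convex combinations, we see that $0<r\le\varepsilon$ and that all coordinates of $x$ except the first are $O(\varepsilon r)$. Hence
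$$(z_1,\,z_2,\,\sigma z_3,\,\sigma z_4,\,z_5)=\big((1-\tfrac\alpha2)r,\ \alpha,\ \tfrac{\alpha r}2,\ \alpha,\ 0\big)+O(\varepsilon r). \tag{3.7}$$
Write $X(s)=X_\sigma(s,u^+)$. For $0\le s\le r$,
$$\langle z-X(s),X'(s)\rangle=(1-\tfrac\alpha2)r-(1+2\alpha\kappa)s+O(\varepsilon r).$$
This is positive at $s=0$. It is negative at $s=r/3$, because $\alpha\kappa\ge1$. Let $\rho\in(0,r/3)$ be a zero, and put $\nu=z-X(\rho)$. The second assertion in (3.6) follows at once.

The function $G(s)=\langle\nu,X(s)\rangle$ satisfies $G'(\rho)=0$ and $G''(s)=-2\alpha\kappa+O(\varepsilon)\le-1$ on $[0,\varepsilon]$. Therefore
$$G(s)\le G(\rho)-\tfrac12(s-\rho)^2,\qquad0\le s\le\varepsilon. \tag{3.8}$$
For $u\in U_\sigma$, condition (3.5) with $\tau=\rho^N$ gives
$$\langle\nu,X_\sigma(s,u)\rangle=G(s)+s^N\langle\nu_H,u-u^+\rangle\le G(\rho).$$
For $u\in U_{-\sigma}$ we have
$$\langle\nu,X_{-\sigma}(s,u)\rangle=G(s)-2s^2(\sigma\nu_3-\sigma\nu_4s)+O(s^4), \tag{3.9}$$
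where $\sigma\nu_3-\sigma\nu_4s=\alpha(r/2-s)+O(\varepsilon r)$ by (3.7).

If $s\le2r/5$, this last quantity is at least $\alpha_0r/20$, while $s^4\le\varepsilon rs^2$. So (3.9) is at most $G(s)$. If $s>2r/5$, the last two terms of (3.9) are $O(s^3)$, while $s-\rho\ge s/6$. So (3.9) is at most $G(\rho)-s^2/72+O(s^3)$ by (3.8). In both cases it is at most $G(\rho)=\langle\nu,x^+\rangle$. □

**Theorem 3.4.** *There are a compact convex semialgebraic set $C\subset R^4$ with nonempty interior and a union $Q$ of two lines with the following property. In every run with $x^0\ne0$, we have $\|x^k\|\le3^{-k}$, the set $P_Q(x^k)$ is a singleton for $k\ge1$, and $\{y^k\}$ has exactly two cluster points.*

*Proof.* Take $H=\{0\}$, $N=4$, $\chi=0$, and discard the fifth coordinate. Let $C=\operatorname{conv}S$ and $Q=\Lambda_1\cup\Lambda_{-1}$. The set $S$ contains $0$ and spans $R^4$, so $C$ has nonempty interior.

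Condition (3.5) holds trivially. If $x^k\ne0$ and $y^{k+1}\in\Lambda_\sigma$, then Lemma 3.3 and Remark 2.3(2) give $x^{k+1}=X_\sigma(\rho,0)$ with $0<\rho<x_1^k/3$. By (3.4), $y^{k+2}$ is unique and lies on $\Lambda_{-\sigma}$. Hence $\|x^k\|\le2\varepsilon3^{-k}\le3^{-k}$, and the cluster points of $\{y^k\}$ are $(0,1,0,\pm1)$. □

Next we let this alternation drive a dynamical system. Let $K\subseteq\mathbb S^{d-1}$ be compact and let $T:K\to\mathbb S^{d-1}$ be $L$-Lipschitz, both semialgebraic. Take $H=(R^d)^4$, with blocks indexed by $j$ modulo $4$. Let $[\theta]_j$ denote the vector with $\theta$ in block $j$ and zeros elsewhere. Define
$$u_j(\theta)=[\theta]_j+[T\theta]_{j+1},\qquad U_\sigma=\{u_j(\theta):\ (-1)^j=\sigma,\ \theta\in K\}.$$
Choose $N\ge4$ with
$$3^N\ge\max\{1+L^2,\ 2\kappa\}. \tag{3.10}$$
The set $S$ in (3.3) now consists of the points
$$X(r,j,\theta):=X_{(-1)^j}(r,u_j(\theta)).$$
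Let $V_\sigma\subset H$ be the sum of the two blocks with $(-1)^j=\sigma$, and let $\Sigma_\sigma$ be the unit sphere of $V_\sigma$. Put
$$Q_E=\bigcup_{\sigma=\pm1}\Lambda_\sigma\times V_\sigma,\qquad Q_\Sigma=\bigcup_{\sigma=\pm1}\Lambda_\sigma\times\Sigma_\sigma .$$
Thus $Q_E$ is a union of two affine subspaces and $Q_\Sigma$ is a smooth algebraic set. Both lie in $R^{4d+5}$ and depend only on $d$.

**Lemma 3.5.** *Let $x=X(r,j,\theta)$ with $r>0$, and let $Q$ be $Q_E$ or $Q_\Sigma$. Put $\sigma=(-1)^{j+1}$, and put $\omega=r^N$ for $Q_E$ and $\omega=1$ for $Q_\Sigma$. Then $P_Q(x)$ is the single point*
$$y=(t,1,\sigma t,\sigma,0;\ \omega[T\theta]_{j+1}),\qquad t=\tfrac12(r-r^2).$$
*If $T\theta\in K$, then for every $\alpha\in[\alpha_0,1]$ the conclusion (3.6) holds with $x^+=X(\rho,j+1,T\theta)$ for some $\rho\in(0,r/3)$.*

*Proof.* The components of $x_H$ in $V_1$ and $V_{-1}$ both have norm $r^N$. So the factor $H$ contributes equally to the distances from the two pieces of $Q$, and (3.4) selects the piece with sign $\sigma$. The component of $x_H$ in $V_\sigma$ is $r^N[T\theta]_{j+1}$. This gives the formula for $y$.

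Put $\theta'=T\theta$ and $u^+=u_{j+1}(\theta')$. We verify (3.5). With $a=(1-\alpha)r^N+\alpha\omega\ge r^N$, we have
$$z_H-\tau u^+=(1-\alpha)r^N[\theta]_j+(a-\tau)[\theta']_{j+1}-\tau[T\theta']_{j+2}.$$
The elements of $U_\sigma$ are $u_{j+1}(\vartheta)$ and $u_{j+3}(\vartheta)$ with $\vartheta\in K$. Since all the stored vectors have norm one,
$$\langle z_H-\tau u^+,u_{j+1}(\vartheta)-u^+\rangle=-\frac{a-\tau}2\|\vartheta-\theta'\|^2+\frac\tau2\|T\vartheta-T\theta'\|^2,$$
$$\langle z_H-\tau u^+,u_{j+3}(\vartheta)-u^+\rangle\le(1-\alpha)r^N-(a-2\tau)=2\tau-\alpha\omega .$$
For $\tau\le(r/3)^N$, (3.10) gives $(1+L^2)\tau\le a$ and $2\tau\le\alpha\omega$. So both expressions are nonpositive, and Lemma 3.3 applies. □

**Theorem 3.6.** *Let $W\subset R^{d-1}$ be a nonempty compact semialgebraic set and $F:W\to W$ a Lipschitz semialgebraic map. There are a compact convex semialgebraic set $C\subset R^{4d+5}$, a linear map $\Pi$, an integer $N$ and a semialgebraic map $w\mapsto x^0(w)$ from $W$ to $C$ with the following property. For $Q=Q_\Sigma$ and for $Q=Q_E$, every run from $x^0(w)$ has unique projections and satisfies $0<\|x^k\|\le3^{-k}$. Moreover, for all $k\ge1$,*
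$$\Pi y^k=F^k(w)\quad\text{if }Q=Q_\Sigma,\qquad\qquad\Pi y^k=(x_1^{k-1})^NF^k(w)\quad\text{if }Q=Q_E .$$

*Proof.* Choose $\delta>0$ with $\delta\|w\|\le\frac12$ on $W$. Then $\iota(w)=(\delta w,\sqrt{1-\delta^2\|w\|^2})$ is a bi-Lipschitz embedding of $W$ in $\mathbb S^{d-1}$. Apply the construction above with $K=\iota(W)$, $T=\iota F\iota^{-1}$ and $\chi=0$. Put $C=\operatorname{conv}S$ and $x^0(w)=X(\varepsilon,0,\iota(w))$.

By Lemma 3.5, Remark 2.3(2) and induction,
$$x^k=X\big(r_k,k,\iota(F^kw)\big),\qquad0<r_k\le\varepsilon3^{-k}.$$
The $H$-component of $y^k$ is $[\iota(F^kw)]_k$ for $Q_\Sigma$, and $r_{k-1}^N$ times this vector for $Q_E$. Let $\Pi$ add the four blocks, delete the last coordinate and divide by $\delta$. □

**Remark 3.7.** (1) Let $Q=Q_\Sigma$. If $F$ is an irrational rotation of a circle, the cluster set of $\{y^k\}$ consists of four circles. If $F(w)=4w(1-w)$ on $[0,1]$, a fixed linear function of $y^k$ follows the chaotic logistic map exactly.

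(2) For convex $C$ and a constant step $\alpha<1$, a run is the difference-of-convex algorithm for $g-h$, where
$$g(x)=\delta_C(x)+\frac{\|x\|^2}{2\alpha},\qquad h(x)=\frac{1-\alpha}{2\alpha}\|x\|^2+\sup_{y\in Q}\Big(\langle x,y\rangle-\frac{\|y\|^2}2\Big).$$
Its dual iterates are $(1/\alpha-1)x^k+y^{k+1}$. By Theorem 3.6 they can diverge even when $g$ and $h$ are strongly convex and semialgebraic, $h$ is differentiable at every iterate, and the primal iterates converge linearly.

## 4 Undecidability of Convergence to a Solution

Given a Turing machine, take $K$, $T$ and $c$ from Lemma 2.5 and use the construction preceding Lemma 3.5. Then $d=5$ and the ambient space is $R^{25}$. We add to $Q_E$ one point, which will become the nearest point of $Q$ exactly when the machine halts. Put
$$\mathbf e=\sum_{j=0}^3[e_1]_j,\qquad p=\big(0,-1,0,0,\tfrac35;\ \tfrac25\mathbf e\big),\qquad Q^*=Q_E\cup\{p\}.$$
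The set $Q^*$ does not depend on the machine. Since $\|p\|^2=2=\operatorname{dist}^2(0,Q_E)$, we have $p\in P_{Q^*}(0)$.

At $x=X(r,j,\theta)$, formula (3.4) gives
$$\operatorname{dist}^2(x,Q_E)=\|x\|^2+2+\Delta(r),\qquad\Delta(r)=2\kappa r^2-\tfrac12(r^2+r^4)-r^3-r^{2N}.$$
On the other hand,
$$\|x-p\|^2=\|x\|^2+2-2\kappa r^2-\tfrac65\chi(r)-\tfrac45r^N\big(\theta_1+(T\theta)_1\big).$$
We choose $\chi(r)=-\frac56\big(\Delta(r)+2\kappa r^2+\frac45cr^N\big)$. This is a rational polynomial divisible by $r^2$, and it yields
$$\|x-p\|^2-\operatorname{dist}^2(x,Q_E)=\tfrac45r^N\big(c-\theta_1-(T\theta)_1\big). \tag{4.1}$$

Suppose that $r>0$ and that a point of $Q_E$ is chosen from $P_{Q^*}(x)$. By (4.1) and Lemma 2.5(ii), $(T\theta)_1\le c$ and $T\theta\in K$. So Lemma 3.5 applies. Using both parts of (3.6), with $\|\eta\|=r^N$ and $x'=0$, we obtain
$$\langle\nu,p\rangle=-\alpha+O(\varepsilon)<0\le\langle\nu,x^+\rangle. \tag{4.2}$$
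Hence, for every closed $C$ with $S\subseteq C\subseteq\operatorname{conv}(S\cup\{p\})$, Remark 2.3(2) shows that the next iterate is uniquely given by
$$x^+=X(\rho,j+1,T\theta),\qquad0<\rho<r/3. \tag{4.3}$$

**Theorem 4.1.** *For every Turing machine there are a compact convex set $C\subset R^{25}$, semialgebraic over $\mathbb Q$, with $C\cap Q^*=\{p\}$, and a computable map from finite inputs $w$ to rational points $x^0(w)\in C$. Every run for $(C,Q^*)$ from $x^0(w)$ has unique projections and behaves as follows.*

(i) *If the machine does not halt on $w$, then $\|x^k\|\le3^{-k}$, the limit $0$ is not a solution, and $\{y^k\}$ diverges.*

(ii) *If the machine halts on $w$ after $h$ steps, then $\|x^k-p\|>1$ for $k<h$. Afterwards $y^k=p$, and $x^k\to p$ linearly.*

*Proof.* We may assume that initial configurations are not halted. Let $C=\operatorname{conv}(S\cup\{p\})$. For both signs $\sigma$ we have $x_2+\sigma x_4\le0$ on $C$, whereas $x_2+\sigma x_4=2$ on $\Lambda_\sigma\times V_\sigma$. Thus
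$$\operatorname{dist}(x,Q_E)\ge\sqrt2\qquad\text{for all }x\in C, \tag{4.4}$$
and $p$ is the only solution.

Let $\theta^k$ be the code of the configuration after $k$ steps, and put $x^0(w)=X(\varepsilon,0,\theta^0)$. As long as configuration $k+1$ is not halted, (4.1) is positive at $X(r_k,k,\theta^k)$. So $y^{k+1}$ is given by Lemma 3.5, and $x^{k+1}=X(r_{k+1},k+1,\theta^{k+1})$ with $0<r_{k+1}<r_k/3$ by (4.3). The fourth coordinate of $y^k$ is $(-1)^k$. This proves (i).

In case (ii), the same argument gives $x^k\in S$ for $k<h$, so $\|x^k-p\|\ge\sqrt2-O(\varepsilon)>1$. At $x^{h-1}$ the quantity (4.1) is negative, so $y^h=p$. Since $C$ is convex and contains $p$, we get $x^h=z^{h-1}$. By Remark 2.3(3) and induction, $y^{k+1}=p$ and $x^{k+1}-p=(1-\alpha_k)(x^k-p)$ for all $k\ge h-1$. □

**Corollary 4.2.** *There is one compact convex semialgebraic set $C\subset R^{25}$ with the following properties, under any rule for choosing stepsizes in $[\alpha_0,1]$. Given a rational $x^0\in C$, it is undecidable whether the run for $(C,Q^*)$ converges to a solution, and it is undecidable whether $\{y^k\}$ converges. Moreover, no computable function of $x^0$ bounds the number of iterations that the successful runs need to come within distance $1$ of their limit.*

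*Proof.* Apply Theorem 4.1 to the machine of Theorem 2.4(i). Either decision procedure would decide halting. So would a computable bound, because it would bound $h$. □

In particular, the successful runs obey an estimate $\|x^k-p\|\le M(x^0)(1-\alpha_0/2)^k$, but no computable function can serve as $M$.

We turn to the boundedness hypothesis of Theorem 2.1.

**Theorem 4.3.** *There are a closed convex semialgebraic set $C'\subset R^{26}$ and a union $Q'$ of three affine subspaces for which it is undecidable, under any rule for choosing stepsizes in $[\alpha_0,1]$, whether the run from a given rational point of $C'$ is bounded.*

*Proof.* Use the machine of Theorem 2.4(i). In $R\times R^{25}$ put
$$Q'=R\times Q^*,\qquad C'=\operatorname{cl}\operatorname{conv}\Big((\{0\}\times S)\cup\Big\{\Big(\tau,\frac{\tau}{1+\tau}\,p\Big):\tau\ge0\Big\}\Big),$$
and start at $(0,x^0(w))$. By (3.6) and (4.2), the vector $(0,\nu)$ is normal to $C'$ at $(0,x^+)$. So the run agrees with that of Theorem 4.1 until $p$ is chosen. In particular it is bounded if the machine does not halt.

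Suppose that the machine halts after $h$ steps, so that $y^h=(0,p)$. In the minimization of Remark 2.3(1), compare $x^h$ with the point of $C'$ given by $\tau=\varepsilon$. This yields
$$\|x^h-y^h\|^2\le2-4\varepsilon+O(\varepsilon^2)<2.$$
Thus $\operatorname{dist}(x^k,Q')<\sqrt2$ for all $k\ge h$. Since $C'\subseteq R\times C$, (4.4) shows that all later projections lie on the line $\ell=R\times\{p\}$.

From then on the run is the projected gradient method for the convex function $f=\frac12\operatorname{dist}^2(\cdot,\ell)$, whose gradient is $1$-Lipschitz. We therefore have the usual inequality
$$2\alpha_k\big(f(x^{k+1})-f(x')\big)\le\|x^k-x'\|^2-\|x^{k+1}-x'\|^2,\qquad x'\in C'.$$
Summing it shows that the nonincreasing sequence $f(x^k)$ tends to $\inf_{C'}f=0$. So any cluster point lies in $C'\cap\ell$. But $C'$ is contained in the closed convex set
$$\Big\{(\tau,x):\ \tau\ge0,\ \langle x,p\rangle\le2-\frac1{1+\tau}\Big\},$$
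which does not meet $\ell$. Hence $\|x^k\|\to\infty$. The run is bounded exactly when the machine does not halt. □

One may also ask for a condition on the data under which the method succeeds globally. In the next theorem $C$ is not convex.

**Theorem 4.4.** *No algorithm decides, given a compact set $C\subset R^{25}$ that is semialgebraic over $\mathbb Q$ and meets $Q^*$, whether for all but finitely many $x^0\in C$ every run for $(C,Q^*)$ from $x^0$ converges to a solution.*

*Proof.* From a given machine compute $N$, $\chi$, $\varepsilon$ and $C=S\cup[0,p]$, where $[0,p]$ is the line segment.

If the machine is immortal, let $\theta$ be the code of a configuration from which it never halts. By (4.1) and (4.3), every run from any of the infinitely many points $X(r,0,\theta)$, $0<r\le\varepsilon$, converges to $0$, which is not a solution.

Now suppose that the machine is not immortal. By Remark 2.3(3), a run that reaches a nonzero point of $[0,p]$ stays on this segment and converges to $p$. Consider a run from $X(r,j,\theta)$ with $r>0$. If it never chose $p$, then (4.1) and (4.3) would give $(T^k\theta)_1\le c$ for all $k\ge1$, contrary to Lemma 2.5(iii). When it first chooses $p$, we have $z^k=\alpha_kp+O(\varepsilon)$. Since $\alpha_kp\in C$, also $x^{k+1}=\alpha_kp+O(\varepsilon)$. All points of $S$ have norm $O(\varepsilon)$, so $x^{k+1}$ is a nonzero point of $[0,p]$.

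Thus every run with $x^0\neq0$ converges to $p$ in the second case. The result follows from Theorem 2.4(ii). □

Finally we treat Algorithm 2.2. By Theorem 2.1, its bounded sequences $\{y^k\}$ converge, so they cannot alternate as above. A different clock is available, because the test (2.1) does not detect an overshoot in coordinates that are very small.

**Theorem 4.5.** *For all $l\in(0,1)$ and $\mu\in(0,\frac12)$ there are a rational $3\times24$ matrix $A$, a singleton $Q=\{b\}$ and a compact semialgebraic set $C\subset R^{24}$ such that (1.1) has a solution and the following holds. It is undecidable whether Algorithm 2.2, started at a given rational $x^0\in C$, converges to a solution.*

*Proof.* Take $K$, $T$ and $c$ for the machine of Theorem 2.4(i), and work in $R^4\times H$ with $H=(R^5)^4$. Choose a rational $a>0$ with $a^2<\mu$, and put
$$\lambda=1-a^2,\qquad Ax=(ax_1,\ \tfrac54x_2,\ ax_3),\qquad b=(0,0,3/a).$$
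In this proof the constants in $O(\cdot)$ and the choice of $\varepsilon$ depend on $a$, $\mu$ and $c$. Let $C$ consist of the points
$$Y(s,j,\theta)=\big(s,\ (-1)^js^2,\ 0,\ \tfrac12\lambda^2s^2-cs^3;\ s^3[\theta]_j+s^4[T\theta]_{j+1}\big),$$
with $0\le s\le\varepsilon$, $j$ modulo $4$ and $\theta\in K$, together with the segment
$$p_\tau=(0,0,\tau,1;\mathbf e),\qquad5\le\tau\le3/a^2 .$$
The endpoint $p_{3/a^2}$ is a solution. We always have $y^k=b$, and the trial stepsize $1$ leads from $x$ to
$$z=(\lambda x_1,\ -\tfrac9{16}x_2,\ \lambda x_3+3,\ x_4;\ x_H).$$

Let $x=Y(r,j,\theta)$, where $r>0$ and $\theta$ is a code. Since $z_3=3$, the nearest point of the segment is $p_5$, and
$$\|z-p_5\|^2=9+2r^3(c-\theta_1)+O(r^4).$$
Also $\|z-Y(s,i,\vartheta)\|^2\ge9+(\lambda r-s)^2$, and the left side is $9+O(r^4)$ at $s=\lambda r$. So if the configuration is halted, the projection of $z$ is $p_5$. If it is not halted, every projection has the form $Y(s,i,\vartheta)$ with $s=\lambda r+O(r^2)$. In particular $0<s\le(1-a^2/2)r$.

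For this $s$, the norm of $Y(s,i,\vartheta)$ does not depend on $(i,\vartheta)$. The part of $\langle z,Y(s,i,\vartheta)\rangle$ that depends on $(i,\vartheta)$ is
$$\begin{cases}\ \tfrac9{16}r^2s^2+r^4s^3\langle T\theta,\vartheta\rangle&\text{if }i=j+1,\\[2pt] \ \tfrac9{16}r^2s^2+r^3s^4\langle\theta,T\vartheta\rangle&\text{if }i=j+3,\\[2pt] \ -\tfrac9{16}r^2s^2+O(r^3s^3)&\text{if }i=j\text{ or }i=j+2.\end{cases}$$
Since $0<s<r$, its only maximizer is $i=j+1$, $\vartheta=T\theta$. Thus the projection performs one step of the machine.

In both the halted and the non-halted case, the displacement $v$ from $x$ to the projection satisfies $|v_2|\le2r^2$ and $\|v\|\ge a^2r/2$. Therefore
$$\|A^TAv\|\le a^2\|v\|+\tfrac{25}{16}|v_2|\le\mu\|v\|,$$
and (2.1) accepts the stepsize $1$.

At $x=p_\tau$ we have $z=p_{\lambda\tau+3}\in C$. The stepsize $1$ is again accepted, and the iterates converge to $p_{3/a^2}$.

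Now start at $Y(\varepsilon,0,\theta^0)$, where $\theta^0$ is the code of an initial configuration. If the machine halts, the iterates converge to a solution. Otherwise they converge to $0$, and $A0\ne b$. □

**Remark 4.6.** For semialgebraic data with $C$ compact, it is failure that cannot be certified. Indeed, $\psi$ has finitely many critical values [4], and both algorithms decrease $\psi$ to a critical value [20]. Once $\psi(x^k,y^k)$ lies below every positive critical value, the limit must be a solution. Success is therefore always recognized after finitely many steps. By Corollary 4.2 and Theorem 4.5, no effective test recognizes all the runs that fail.
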